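\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Max}{\operatorname{MAX}}
\newcommand{\ReLU}{\operatorname{ReLU}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{A One-Page Proof of the Hexagon Identity for the Maximum of Six Numbers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Myrisiotis's hexagon identity expresses the maximum of six numbers through thirty-nine absolute values of linear forms in pairwise maxima.
It yields a ReLU network with two hidden layers, of widths $17$ and $41$.
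We prove the same identity in one page.
After adding a telescoping sum, we obtain a single closed formula for all the terms that involve a diagonal of the hexagon.
The formula shows that half of them vanish, and it replaces the nine cases of the original verification.
For the depth bound alone we give a second short proof, based on one cubic identity.
\end{abstract}

\section{Introduction}

ReLU networks are built from affine maps and the function $\ReLU(t)=\max(t,0)$.
The depth they need to represent continuous piecewise linear functions is governed by the depth they need for $\Max_n(x)=\max\{x_0,\ldots,x_{n-1}\}$; see Arora, Basu, Mianjy, and Mukherjee~\cite{ABMM}.
A binary tree of comparisons uses $\lceil\log_2n\rceil$ hidden layers, which Hertrich, Basu, Di Summa, and Skutella~\cite{HBDSS} conjectured to be optimal.
Bakaev, Brunck, Hertrich, Stade, and Yehudayoff~\cite{BBHSY} refuted this by computing $\Max_5$ with two.
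Computer searches then reached eight inputs~\cite{WB} and twelve inputs~\cite{Ruess}.
Two hidden layers are now known to suffice for every $n$, by work of Brunck, Hertrich, Rue\ss, Stade, and Yehudayoff~\cite{BHRSY} and concurrent work discussed below.

The general constructions produce large networks.
For six inputs, Myrisiotis~\cite{Myr} found by computer a compact identity with the symmetries of a hexagon, and verified it by hand in several pages.
This note gives a simpler proof of that identity.

\subsection{Our Results}

Regard the residues modulo $6$ as the vertices of a hexagon, with edges $\{v,v+1\}$ and short diagonals $\{v-1,v+1\}$, and put $\mu_v=\max(x_v,x_{v+1})$.
The next two statements are due to Myrisiotis~\cite{Myr}.
We prove them in full, with the same forms up to sign.

\begin{theorem}[restated as Theorem~\ref{thm:hexagon}]
\label{ithm:hexagon}
One has
\[
12\Max_6(x)=2\sum_{v=0}^{5}\mu_v(x)+\sum_{j=1}^{39}\varepsilon_j|F_j(x)|\qquad\text{for all }x\in\R^6,
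\]
for explicit signs $\varepsilon_j\in\{1,-1\}$ and explicit linear forms $F_j$ in the maxima over the edges and short diagonals.
The coefficients of each $F_j$ are integers with sum zero.
\end{theorem}

\begin{corollary}[restated as Corollary~\ref{cor:network}]
\label{icor:network}
The function $\Max_6$ is computed on $\R^6$ by a ReLU network with two hidden layers of widths $17$ and $41$, no biases, and weights in $\frac16\mathbb Z$.
\end{corollary}

Proposition~\ref{prop:depth} proves separately that two hidden layers suffice for $\Max_6$, without any list of forms.
That argument uses all fifteen pairwise maxima and does not give the counts above.

\subsection{Our Techniques}

The difficulty lies in the twenty-four forms that contain a diagonal maximum, since the edge maxima do not determine their values.
We split these forms into two mirror-image halves, each consisting of one pair of forms per vertex, and treat only one half.
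To the contribution of the pair at $v$ we add $\mu_v-\mu_{v-1}$, which leaves the sum over $v$ unchanged.

The corrected contribution has a closed formula in the edge maxima alone, valid for every input and every vertex (Lemma~\ref{lem:pair}).
It is zero whenever $\mu_{v+1}\le\mu_{v+3}$ or $\mu_{v-1}=\mu_v$.
Once a largest input is placed at the vertex $0$, three of the six pairs therefore disappear, two more are read off from the formula, and the last is a direct substitution.
No comparison among the other five inputs is needed.

\subsection{Other Related Work}

Brunck et~al.~\cite{BHRSY} give two proofs of the depth bound for all $n$.
One uses homological algebra and scissors congruence.
The other uses valuations on polytopes, a signed count of walks, and induction on the dimension.
Zimmermann~\cite{Zim} gives a nonrecursive construction, whose stated widths at $n=6$ are $22$ and more than $300{,}000$.
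These proofs do not yield Theorem~\ref{ithm:hexagon}.
Cheng~\cite{Cheng} shows that $2\Max_6$ has a two-hidden-layer network with integer weights when the widths are unrestricted.
A further general proof, by Tallavarjula and Rastegar, and another six-input identity, by Schroeder, are known to us only through the accounts in~\cite{BHRSY,Cheng}.

\subsection{Discussion}

From~\cite{Myr} we take the identity, the rotation of a largest input to the vertex $0$, the four gaps below that input, and the elementary relation among the pairwise maxima of a triangle.
Using symmetry to fix a largest input already appears in~\cite{BBHSY}.
What we add is the telescoping correction and the resulting formula.
The original proof establishes a separate formula for each vertex, and at three of the vertices it distinguishes three cases.
Here the triangle relation is used once, in a lemma of a few lines, and the main computation has no cases.

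\subsection{Open Problems}

\paragraph{Fewer forms.}
We do not know whether the number $39$ in Theorem~\ref{ithm:hexagon} can be lowered.

\paragraph{More inputs.}
Do analogues of the cubic identity~\eqref{eq:cubic} in higher degree give a comparably short proof of the depth bound for every $n$?

\subsection*{AI Disclosure}

The arguments and the text of this note were produced by an AI language model.
No step relies on running a program.

\subsection{Paper Organization}

Notation is collected in Section~\ref{sec:prelim}.
Theorem~\ref{ithm:hexagon} is proved in Section~\ref{sec:hexagon}, and Corollary~\ref{icor:network} in Section~\ref{sec:network}.
Neither proof uses Section~\ref{sec:cubic}, which contains the second argument for the depth bound.

\section{Preliminaries}
\label{sec:prelim}

\begin{definition}[Network]
A bias-free ReLU network with two hidden layers, of widths $h_1$ and $h_2$, is a map
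\[
x\mapsto W_3\ReLU\bigl(W_2\ReLU(W_1x)\bigr),
\]
where $W_1\in\R^{h_1\times6}$, $W_2\in\R^{h_2\times h_1}$, $W_3\in\R^{1\times h_2}$, and $\ReLU$ is applied to each entry.
The matrix entries are its weights, and each scalar application of $\ReLU$ is a gate.
\end{definition}

All vertex indices are taken modulo $6$.
For $x\in\R^6$ put $m_{ij}=\max(x_i,x_j)$ and
\[
\mu_v=m_{v,v+1},\qquad \delta_v=m_{v-1,v+1},\qquad d_v=\mu_v-\mu_{v-1},\qquad a_v=\mu_{v+1}-\mu_{v+3}.
\]
Summing around the hexagon gives $\sum_vd_v=\sum_va_v=0$.

The mirror image $x^*$ of $x$ is defined by $x^*_i=x_{-i}$.
It satisfies $\mu_v(x^*)=\mu_{5-v}(x)$ and $\delta_v(x^*)=\delta_{-v}(x)$.
So if $F$ is a linear form in the twelve maxima $\mu_v,\delta_v$, then $F^*(x)=F(x^*)$ is another, obtained by permuting the coefficients.

\section{The Hexagon Identity}
\label{sec:hexagon}

\begin{definition}[The thirty-nine forms]
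\label{def:forms}
Put $\Phi_v=\delta_v-\mu_v-a_v$ and $\Psi_v=\delta_v-\mu_{v-1}-a_v$.
For $0\le v\le5$ and $0\le k\le2$, the forms $F_j$ and their signs $\varepsilon_j$ are
\[
\begin{array}{lllll}
\text{sign }+1:\quad & 2a_v, & d_k+d_{k+3},\quad & \Phi_v,\quad & \Phi_v^*;\\[2pt]
\text{sign }-1: & a_k-a_{k+3},\quad & d_k-d_{k+3}, & \Psi_v, & \Psi_v^*.
\end{array}
\]
\end{definition}

The rows contain $21$ and $18$ forms, all with integer coefficients of sum zero.
Define
\[
Y_k=|d_k+d_{k+3}|-|d_k-d_{k+3}|-|a_k-a_{k+3}|,\qquad
D_v=|\Phi_v|-|\Psi_v|+d_v,\qquad D=\sum_{v=0}^5D_v.
\]
The added terms $d_v$ cancel in $D$, so Theorem~\ref{ithm:hexagon} for these forms reads as follows.

\begin{theorem}[restatement of Theorem~\ref{ithm:hexagon}]
\label{thm:hexagon}
All $x\in\R^6$ satisfy
\begin{equation}\label{eq:hexagon}
12\Max_6(x)=2\sum_{v=0}^{5}\bigl(\mu_v+|a_v|\bigr)+Y_0+Y_1+Y_2+D(x)+D(x^*).
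\end{equation}
\end{theorem}

The reason for adding $d_v$ is the following formula, in which no diagonal appears.

\begin{lemma}[Eliminating the diagonal]
\label{lem:pair}
For every $x\in\R^6$ and every vertex $v$,
\[
D_v=\begin{cases}0&\text{if }a_v\le0,\\ |d_v+a_v|-|d_v-a_v|&\text{if }a_v\ge0.\end{cases}
\]
\end{lemma}

\begin{proof}
Write $d=d_v$ and $a=a_v$.
If $d=0$, then $\Phi_v=\Psi_v$ and both sides vanish.
If $d>0$, then $x_{v+1}$ is the largest of $x_{v-1},x_v,x_{v+1}$, so $\delta_v=\mu_v$ and $D_v=|a|+d-|d-a|$.
This is $0$ for $a\le0$ and $|d+a|-|d-a|$ for $a\ge0$.
If $d<0$, then likewise $\delta_v=\mu_{v-1}$ and $D_v=|d+a|-|a|+d$, which has the same two values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hexagon}]
Rotating the coordinates of $x$ shifts all indices and rotates $x^*$ in the opposite direction.
Since $Y_{k+3}=Y_k$, it changes neither side of~\eqref{eq:hexagon}.
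Adding a constant $c$ to every coordinate adds $12c$ to both sides.
So we may assume $x_0=\Max_6(x)=0$, and we must show that the right side is zero.

Now $\delta_1=0$ and $(\mu_0,\ldots,\mu_5)=(0,-p,-q,-r,-s,0)$ with $p,q,r,s\ge0$.
Hence:
\[
\begin{array}{c|cccccc}
v&0&1&2&3&4&5\\ \hline
d_v&0&-p&p-q&q-r&r-s&s\\
a_v&r-p&s-q&-r&-s&p&q
\end{array}
\]
Lemma~\ref{lem:pair} gives $D_0=D_2=D_3=0$ and
\[
D_4=|p+r-s|-|p-r+s|,\qquad D_5=q+s-|q-s|.
\]
Substituting $\delta_1=0$ in the definition gives $D_1=|p+q-s|-|q-s|-p$.
Adding these yields the first line below.
The point $x^*$ satisfies the same normalization with $(p,q,r,s)$ reversed, which yields the second.
The other lines are read from the table.
\begin{align*}
D(x)&=|p+q-s|+|p+r-s|-|p-r+s|-2|q-s|+q+s-p,\\
D(x^*)&=|r+s-p|+|q+s-p|-|p-q+s|-2|p-r|+r+p-s,\\
Y_1&=-|p+q-s|-|p+r-s|+|p-r+s|,\\
Y_0&=-|r+s-p|,\\
Y_2&=-|q+s-p|+|p-q+s|-q-r,\\
\textstyle2\sum_v\bigl(\mu_v+|a_v|\bigr)&=2|q-s|+2|p-r|.
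\end{align*}
The six lines add up to zero.
\end{proof}

\begin{remark}[Comparison of notation]
In the notation of~\cite{Myr}, our $2a_v$, $\Phi_v$, $\Psi_v$, $\Phi_v^*$, $\Psi_v^*$ are $\Theta_{v+1}$, $\Phi_v^+$, $\Psi_v^+$, $\Phi_{-v}^-$, $\Psi_{-v}^-$.
Up to sign, our $d_k+d_{k+3}$, $d_k-d_{k+3}$, $a_k-a_{k+3}$ are $\Omega_{k+1}$, $\Gamma_{k+1}$, $\Pi_{k-1}$, with these last three subscripts read modulo $3$.
Thus~\eqref{eq:hexagon} is the identity of~\cite[Theorem~3.2]{Myr}.
\end{remark}

\section{From the Identity to the Network}
\label{sec:network}

The network is that of~\cite{Myr}, up to a rescaling of two gates.
We include the count for completeness.

\begin{corollary}[restatement of Corollary~\ref{icor:network}]
\label{cor:network}
Some bias-free network with hidden widths $17$ and $41$ and weights in $\frac16\mathbb Z$ equals $\Max_6$ on $\R^6$.
\end{corollary}

\begin{proof}
Negating a form does not affect~\eqref{eq:hexagon}.
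So, as in~\cite{Myr}, we may take the nine forms indexed by $k=0,1,2$ to be $d_{k+2}+d_{k+5}$, $d_{k+5}-d_{k+2}$ and $a_{k+1}-a_{k+4}$.
The other thirty forms have signed sum zero, because $\Phi_v-\Psi_v=-d_v$ and $\sum_vd_v=\sum_va_v=0$.
Therefore
\[
\sum_j\varepsilon_jF_j=2(d_2+d_3+d_4)-2(a_1+a_2+a_3)=2\sum_v\mu_v-4(\mu_1+\mu_2+\mu_3).
\]
With $|t|=2\ReLU(t)-t$, the identity becomes
\begin{equation}\label{eq:relu}
\Max_6=\frac13(\mu_1+\mu_2+\mu_3)+\frac16\sum_{j=1}^{39}\varepsilon_j\ReLU(F_j).
\end{equation}

In the first layer take the eight gates $\ReLU(\pm x_1)$ and $\ReLU(\pm(x_i-x_j))$ for the pairs $\{i,j\}=\{5,1\}$, $\{1,2\}$, $\{2,4\}$.
Since $t=\ReLU(t)-\ReLU(-t)$, each of $x_1,x_2,x_4,x_5$ is an integer combination of their outputs.
Every edge or short diagonal $\{i,j\}$ has an endpoint $j\in\{1,2,4,5\}$, and $m_{ij}=x_j+\ReLU(x_i-x_j)$.
Three of these twelve pairs already have the required gate, and we add one for each of the other nine.
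All $\mu_v$ and $\delta_v$ are then integer combinations of $17$ outputs.

In the second layer take the $41$ gates $\ReLU(F_j)$ and $\ReLU(\pm(\mu_1+\mu_2+\mu_3))$.
With output weights $\varepsilon_j/6$ and $\pm1/3$, the network computes~\eqref{eq:relu}.
All its other weights are integers.
\end{proof}

\section{The Depth Bound Without the Hexagon}
\label{sec:cubic}

If the widths do not matter, no list of forms is needed.
Put $\alpha=m_{01}$, $\beta=m_{23}$ and $\gamma=m_{45}$, so that $\Max_6=\max(\alpha,\beta,\gamma)$.
Define a function of three real variables by
\[
K(\alpha,\beta,\gamma)=\begin{cases}|2\alpha-\beta-\gamma|-3|\alpha-\gamma|+3|\beta-\gamma|-|2\beta-\alpha-\gamma|&\text{if }\alpha\ge\beta,\\0&\text{if }\alpha\le\beta.\end{cases}
\]
The two expressions agree at $\alpha=\beta$.
To represent $K$ we compute with exponentials of piecewise linear functions, a device familiar from the algebra of virtual polytopes~\cite{PK}.

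\begin{lemma}[One-sided third difference]
\label{lem:cubic}
The function $K(m_{01},m_{23},m_{45})$ is a linear combination of absolute values of linear forms in the $m_{ij}$.
\end{lemma}

\begin{proof}
For $z>1$ put $t=z^\alpha-z^\beta$ and $u_{ij}=z^{m_{ij}}-z^\beta$.
We claim that
\begin{equation}\label{eq:cubic}
\max(t,0)^3=t\,u_{02}u_{13}+(t-u_{13})\,u_{02}u_{03}+(t-u_{02})\,u_{12}u_{13}.
\end{equation}
Let $x_i$ be largest among $x_0,\ldots,x_3$.
If $i\in\{2,3\}$, then $u_{0i}=u_{1i}=0$ and $t\le0$, so both sides vanish.
If $i\in\{0,1\}$, then $u_{i2}=u_{i3}=t\ge0$, so both sides equal $t^3$.

Divide~\eqref{eq:cubic} by $z^{\alpha+\beta+\gamma}$ and expand.
The right side becomes $\sum_\ell c_\ell z^{G_\ell(x)}$, for fixed integers $c_\ell$ and fixed linear forms $G_\ell$ in the $m_{ij}$.
Now fix $x$.
The functions $z\mapsto z^w$, for $w\in\R$, are linearly independent on $(1,\infty)$, so there is a linear functional on their span that sends $z^w$ to $|w|$.
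Applying it to both sides gives $K(\alpha,\beta,\gamma)=\sum_\ell c_\ell|G_\ell(x)|$.
\end{proof}

\begin{proposition}
\label{prop:depth}
Two hidden layers suffice to compute $\Max_6$.
\end{proposition}

\begin{proof}
Let $S$ be the sum of $K$ over the six permutations of $(\alpha,\beta,\gamma)$.
Then
\begin{equation}\label{eq:three}
24\max(\alpha,\beta,\gamma)=8(\alpha+\beta+\gamma)+6\bigl(|\alpha-\beta|+|\beta-\gamma|+|\alpha-\gamma|\bigr)-S.
\end{equation}
Indeed, by symmetry we may assume $\alpha\ge\beta\ge\gamma$.
With $w=2\beta-\alpha-\gamma$, the only terms of $S$ that can be nonzero are
\[
K(\alpha,\beta,\gamma)=w-|w|,\qquad K(\alpha,\gamma,\beta)=2w,\qquad K(\beta,\gamma,\alpha)=w+|w|.
\]
So the right side of~\eqref{eq:three} is $8(\alpha+\beta+\gamma)+12(\alpha-\gamma)-4w=24\alpha$.

Lemma~\ref{lem:cubic} applies to each term of $S$ after relabeling the inputs.
Hence $\Max_6$ is a linear combination of linear forms $G$ in the $m_{ij}$ and their absolute values.
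One hidden layer computes the $m_{ij}$, and a second, with gates $\ReLU(\pm G)$, computes each $G$ and $|G|$.
\end{proof}

\end{document}
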